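# On the Detection of a Box from a Few Facets of the Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kawase's algorithm detects a rectangle from uniformly distributed examples by taking the orientation of its output from one edge of their convex hull. We determine how far this method extends to boxes in a fixed dimension $d$. Suppose that the orientation is computed, by any rule, from one facet of the hull. For $d\ge3$, we show that $\Theta(\epsilon^{-d(d-1)/2})$ examples are then necessary and sufficient for relative error $\epsilon$ with probability $1/2$. With a fixed number $k$ of facets, the answer is $\epsilon^{-\gamma(d,k)}$ up to logarithmic factors, where the integer $\gamma(d,k)$ is given by an explicit formula. The lower bounds concern algorithms of this type only, but they allow unlimited computation and hold for unit cubes. The upper bounds hold for all aspect ratios.

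**Key words:** box detection, uniform distribution, convex hull, bounding box, sample complexity, lower bound

## 1 Introduction

We study the detection of an unknown box $C\subset\mathbb R^d$, of arbitrary orientation, from $n$ independent uniform examples in $C$. The goal is a box $H$ whose symmetric difference with $C$ has volume less than $\epsilon\operatorname{vol}(C)$.

For $d=2$, Kawase [Kaw92] analyzed an algorithm $A_0$ that aligns a bounding rectangle with each edge of the convex hull and keeps the smallest. He proved that $O(\epsilon^{-2})$ examples suffice at fixed confidence. Since $A_0$ finds a minimum-area enclosing rectangle [Fre75], the $\epsilon$-net theorem [Blu89] improves this to $O(\epsilon^{-1}\log(1/\epsilon))$. The same bound holds for the minimum-volume enclosing box in every fixed dimension, and Brunel [Bru16] proved an analogous bound for polytopes with a bounded number of vertices.

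The attraction of $A_0$ is that it needs no optimization over rotations, because one hull edge supplies the orientation. In three dimensions, a minimum-volume box need not have a face flush with the hull [ORo85], and other ways of finding good boxes have been developed [Bar01, Cha11]. Trying the frame of each hull triangle nevertheless remains in use; it is the documented method of an Open3D routine [O3D]. Worst-case examples do not tell us how such methods behave on random points of a box, and we know of no earlier sample bounds for them when $d\ge3$.

We find the exact exponent for all methods of this kind. Let the orientation be an arbitrary function of $k$ hull facets, which may be selected after inspecting all the examples. For fixed $d$ and $k$, the optimal number of examples is $\epsilon^{-\gamma(d,k)}$ up to logarithmic factors, where

$$
\gamma(d,k)=\left\lceil\ \sum_{t\ge0}\left(\frac{d-1}{k}-\binom{t+k-1}{k}\right)_{+}\right\rceil \tag{1}
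$$

and $x_+=\max(x,0)$. Some values are as follows.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $k=1$ | 1 | 3 | 6 | 10 | 15 | 21 | 28 |
| $k=2$ | 1 | 1 | 2 | 3 | 4 | 5 | 7 |
| $k=3$ | 1 | 1 | 1 | 2 | 3 | 3 | 4 |

The precise statements are Theorems 4.1 and 5.1. They have three consequences.

- For one facet and $d\ge3$, the answer is $\Theta(\epsilon^{-d(d-1)/2})$ with no logarithmic gap, and the Gram–Schmidt extension of $A_0$ attains it. Already in three dimensions, no one-facet rule retains Kawase's bound $O(\epsilon^{-2})$.
- The exponent is at most $2$ exactly when $k\ge 2(d-1)/3$, and it is $1$ exactly when $k\ge d-1$.
- The exponent does not improve if each facet is replaced by an arbitrary connected set of hull vertices of bounded size.

Our model is related to sample compression [Lit86], although only the orientation is compressed. Covering the caps of a cube by dyadic boxes is a standard device for random polytopes [Bar88, Cal17]. The combinatorial problem behind (1) is a relative of Katona's problem on separating systems [Kat66]. The lower bound uses the classical statistical idea of averaging over a group. The upper bound follows Kawase's plan of using occupied check zones to exhibit one good candidate.

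## 2 Preliminaries

The integers $d\ge2$, $k\ge1$ and $m\ge1$ are fixed, and $\gamma=\gamma(d,k)$. The letter $K$ denotes a positive constant that depends only on these integers and may change between occurrences.

Let $Q=[0,1]^d$. A *box* is a set $C=g(Q)$, where

$$g(x)=b+UDx,\qquad U\in \mathrm O(d),\quad D=\operatorname{diag}(a_1,\dots,a_d),\quad a_1\ge\dots\ge a_d>0 .$$

We call $g$ a *description* of $C$. A *frame* of a box is any orthogonal matrix whose columns are parallel to its edges. We say that $H$ is *$\epsilon$-close* to $C$ if $\operatorname{vol}(H\oplus C)<\epsilon\operatorname{vol}(C)$, where $\oplus$ is symmetric difference.

The set of $n>d$ examples is $X$, and its convex hull is $CH(X)$. Almost surely the examples are interior to $C$ and every facet of $CH(X)$ has exactly $d$ vertices.

**Definition.** An algorithm is *$(k,m)$-local* if there is a Borel map $\Phi:(\mathbb R^d)^m\to \mathrm O(d)$ with the following property. The output is a box with frame $\Phi(y_1,\dots,y_m)$, for some vertices $y_1,\dots,y_m$ of $CH(X)$ that induce at most $k$ connected components in the edge graph of $CH(X)$. Repetitions are allowed. It is a *$k$-facet algorithm* if $m=kd$ and the list consists of the vertices of $k$ facets, one facet after another.

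The map $\Phi$ may depend on $n$, $\epsilon$ and the confidence, but not on $X$ or $C$. The choice of the vertices, their order, and the position and side lengths of the output may depend on all of $X$. We impose no bound on computation. Kawase's $A_0$ is a 1-facet algorithm for $d=2$.

For $s\in\{0,1\}^d$ and $w\in(0,1]^d$, the *corner box* $Z(s,w)$ is

$$\{x\in Q:\ |x_i-s_i|\le w_i\text{ for all }i\}.$$

Its *local coordinates* are $\xi_i=|x_i-s_i|/w_i$. It is *dyadic* if every $w_i$ is a power of two.

We next give the combinatorial meaning of (1). For $r\in\mathbb Z_{\ge0}^k$, let $\mu(r)=\max(1,|\operatorname{supp}r|)$. A $d\times k$ matrix of nonnegative integers is *admissible* if each vector $r$ occurs at most $\mu(r)$ times as a row. Its *load* is its largest column sum.

**Lemma 2.1.** The least load of an admissible matrix is $\gamma(d,k)$.

**Proof.** Counting pairs $(r,l)$ with $r_l\ge1$ gives

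$$\sum_{r:\ r_1+\dots+r_k\le t}\mu(r)=1+k\binom{t+k-1}{k}.$$

This bounds the number of rows with sum at most $t$. Hence the entries of an admissible matrix add up to at least

$$\omega=\sum_{t\ge0}\left(d-1-k\binom{t+k-1}{k}\right)_+ .$$

Equality is attained by choosing rows greedily in order of their sums. In particular, every load is at least $\lceil\omega/k\rceil=\gamma$.

Among the admissible matrices with total $\omega$, take one that minimizes the sum of the squared column sums. Suppose that the sum of column $l$ exceeds that of column $l'$ by at least two. Then some $r$ with $r_l>r_{l'}$ occurs more often than the vector $r^*$ obtained by exchanging these two entries. Since $\mu(r^*)=\mu(r)$, the vector $r^*$ occurs fewer times than is allowed.

Walk from $r$ to $r^*$ in steps $e_{l'}-e_l$. Let $r'$ be the first vector after $r$ that occurs fewer than $\mu(r')$ times. Its predecessor occurs as a row. Replacing one copy of that row by $r'$ preserves admissibility and the total, and decreases the sum of squares. This is a contradiction. So the column sums differ by at most one, and the load is $\lceil\omega/k\rceil$. □

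## 3 Box Detection Algorithms

For $V\in \mathrm O(d)$, let $BB(X,V)$ be the smallest box with frame $V$ that contains $X$. Our $k$-facet algorithm is the following.

> **algorithm** $A_k$;
> **begin**
> &emsp;input $X$ and compute $CH(X)$;
> &emsp;**for** each list $F$ of $k$ facets, with each ordering of their vertices, **do**
> &emsp;&emsp;$H_F\leftarrow BB(X,\Phi_k(F))$;
> &emsp;output an $H_F$ of least volume
> **end.**

The rule $\Phi_1$ applies Gram–Schmidt orthonormalization to $y_1-y_0,\dots,y_{d-1}-y_0$, where $y_0,\dots,y_{d-1}$ are the vertices of the facet, and appends a unit normal. In the plane, $A_1$ is $A_0$.

To define $\Phi_k$ for $k\ge2$, and to analyze all the $A_k$, we construct $k$ corner boxes. They depend on numbers $N,B\ge1$ and $0<\eta<1$ that will be fixed in Section 5.

Take an admissible matrix $(c_{il})$ of load $\gamma$. Since $d\ge2$, it is not zero. Permute its columns so that column 1 is nonzero, and sort its rows in nondecreasing lexicographic order. For $k=1$ this gives $c_{i1}=i-1$. A *class* is a maximal set of indices of equal rows.

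Define corners $s_l=(s_{1l},\dots,s_{dl})$, $1\le l\le k$, as follows.

- For each class $\{i_1<\dots<i_q\}$ with $q\ge2$, choose $l_1<\dots<l_q$ in the support of its row. Set $s_{i_u l_{u+1}}=1$ for $1\le u<q$.
- If $k\ge2$ and $\{d\}$ is a class, set $s_{d2}=1$.
- Set all other entries to $0$.

Thus $s_1=0$. If $k\ge2$, there is a pair $(i^*,l^*)$ with $s_{i^*l^*}=1$ and $i^*$ in the class of $d$.

Assume that

$$n\ge 2^dN\eta^{-\gamma}. \tag{2}$$

Let $Z_l=Z(s_l,w_l)$, where $w_{il}=\sigma_l\eta^{c_{il}}$ and $\sigma_l$ is determined by $n\operatorname{vol}(Z_l)=N$. By (2), $\sigma_l\le1/2$.

A list $y_0,\dots,y_{d-1}$ is *good* for a corner box $Z$, with local coordinates $\xi$, if the following hold.

- **(G1)** All its points are interior to $Z$.
- **(G2)** In the matrix with columns $\xi(y_j)-\xi(y_0)$, $1\le j<d$, every $p\times p$ minor of the first $p$ columns has absolute value greater than $1/B$, for each $1\le p<d$.
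- **(G3)** The hyperplane through the points $\xi(y_j)$ has a normal with all coordinates positive.

A description $g$ *explains* $F$ if, for every $l$, the map $g^{-1}$ sends the $l$-th list of $F$ to a good list for $Z_l$. This condition is open in $(g,F)$.

Fix a dense sequence in the space of descriptions. For $k\ge2$, let $\Phi_k(F)$ be the matrix $U$ of the first description in the sequence that explains $F$, or the identity if there is none. This rule is Borel. By openness, it finds an explaining description whenever one exists. We make no claim about its running time.

## 4 Analysis of the Lower Bound

**Theorem 4.1.** There is a constant $K$ such that the following holds for $0<\epsilon<1/K$. Suppose that, for every unit cube $C\subset\mathbb R^d$, an algorithm given $n$ examples outputs a box that is $\epsilon$-close to $C$ with probability at least $1/2$.

**(a)** If it is a 1-facet algorithm, then $n\ge\epsilon^{-d(d-1)/2}/K$.

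**(b)** If it is $(k,m)$-local, then $n\ge\epsilon^{-\gamma(d,k)}/\log^K(1/\epsilon)$. In particular, this holds for $k$-facet algorithms.

Throughout this section $\epsilon$ is sufficiently small. The target is the random cube $g(Q)$, where $g(x)=b+Ux$, the matrix $U$ is Haar distributed, and $b$ is independently uniform in the ball of radius $2\sqrt d$ about the origin. The examples are $g(z_1),\dots,g(z_n)$, where the $z_j$ are uniform in $Q$ and independent of $g$. When we compare examples with corner boxes, we mean the points $z_j$.

There are two steps. Step (1) shows that a rotation which approximately preserves some corner boxes cannot be detected from points in those boxes. Step (2) finds such boxes and rotations for every choice available to the algorithm.

### 4.1 Lower bound: step (1)

Say that $V$ *fits* $U$ if $\|V-U\Pi\|\le K_0\epsilon$ for some signed permutation matrix $\Pi$. Here $\|\cdot\|$ is the operator norm, and $K_0$ is the constant in the next lemma.

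**Lemma 4.2.** For a suitable $K_0=K_0(d)$, every frame of a box $H$ that is $\epsilon$-close to $C=b+UQ$ fits $U$.

**Proof.** We may assume that $C=Q$. Let $q$ be a column of the frame, and let $q_{(1)}\ge q_{(2)}$ be the two largest absolute values of its entries. Then $q_{(1)}\ge1/\sqrt d$. We bound $q_{(2)}$, which we may assume to be positive.

Let $f_C(t)$ and $f_H(t)$ be the $(d-1)$-volumes of the sections of $C$ and $H$ by the hyperplane $q\cdot x=t$. Then $\int|f_C-f_H|<\epsilon$.

The function $f_C$ is the density of a sum of independent uniform variables on intervals of lengths $|q_i|$. So it is at most $\sqrt d$, and its support has length at most $\sqrt d$. Its Lipschitz constant is at most $1/(q_{(1)}q_{(2)})\le\sqrt d/q_{(2)}$.

The function $f_H$ equals a constant $J$ on an interval $[\alpha,\beta]$ and vanishes elsewhere. Since $\int\min(f_C,f_H)\ge1/2$, both $J$ and $\beta-\alpha$ are at least $1/(2\sqrt d)$.

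Put $h=q_{(2)}/(4d)$. For $t\in(\beta-h,\beta)$, the function $f_H$ drops by $J$ between $t$ and $t+h$, while $f_C$ changes by at most $1/(4\sqrt d)$. Integrating over $t$ gives $\epsilon>h/(4\sqrt d)$, so $q_{(2)}<16d^{3/2}\epsilon$.

Thus each column is within $K\epsilon$ of a signed coordinate vector. For small $\epsilon$, orthogonality forces different columns to use different coordinates. □

For $Z=Z(s,w)$, let

$$Z^+=\{x\in\mathbb R^d:\ |x_i-s_i|\le2w_i\text{ for all }i\}.$$

Then $\operatorname{vol}(Z^+)=4^d\operatorname{vol}(Z)$.

Consider the rotations $h_\phi$ through angle $\phi$ about a fixed $(d-2)$-dimensional affine subspace that meets $Q$. For $0<\theta\le1$, a family of corner boxes is *$\theta$-loose* if this subspace can be chosen so that $h_\phi(Z)\subset Z^+$ for all members $Z$ and all $\phi\in[0,\theta]$.

**Lemma 4.3.** Let $Y_1,\dots,Y_p$ be a $\theta$-loose family, with repetitions allowed and $p\le m$. Let $\Psi:(\mathbb R^d)^p\to \mathrm O(d)$ be Borel. Then

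$$
\Pr\{z_j\in Y_j\text{ for }j\le p,\ \text{ and }\ \Psi(gz_1,\dots,gz_p)\text{ fits }U\}
\le K\,\frac{\epsilon}{\theta}\prod_{j=1}^p\operatorname{vol}(Y_j).
$$

**Proof.** Let $g'(x)=b'+U'x$ be distributed like $g$, but with a ball of radius $4\sqrt d$. Let $R_\phi$ be the linear part of $h_\phi$. Since $h_\phi$ fixes a point of $Q$, we have $\|h_\phi(0)\|\le2\sqrt d$.

The linear part $U'R_\phi$ of $g'h_\phi$ is Haar distributed. Given this part, the translation part is uniform in a ball of radius $4\sqrt d$ that contains the ball used for $g$. Hence the law of $g$ is at most $2^d$ times the law of $g'h_\phi$.

Use this comparison, and then change variables by $h_\phi$. For every $\phi\in[0,\theta]$, the probability in the lemma is at most

$$
2^d\,\mathbb E\,\operatorname{vol}\Big\{y\in\prod_j Y_j^+:\ \Psi(g'y_1,\dots,g'y_p)\text{ fits }U'R_\phi\Big\}. \tag{3}
$$

On $[0,1]$ we have $\|R_\phi-R_{\phi'}\|\ge|\phi-\phi'|/2$, and there are only $2^dd!$ signed permutations. So for fixed $g'$ and $y$, the angles $\phi$ satisfying the condition in (3) form a set of measure at most $K\epsilon$. Averaging (3) over $\phi\in[0,\theta]$ proves the lemma. □

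### 4.2 Lower bound: step (2)

For a corner box $Z$, let $\Delta(Z)$ be the interior of $\{x\in Z:\sum_i\xi_i\le1/2\}$. Its volume is $\kappa\operatorname{vol}(Z)$, where $\kappa=1/(2^dd!)$.

**Lemma 4.4.** Almost surely, every hull facet lies in a dyadic corner box $Z$ such that $\Delta(Z)$ contains no example.

**Proof.** After reflections of $Q$, the outer closed half-space of the facet is $\sum_i\nu_ix_i\le1$ with all $\nu_i\ge0$. Let $w_i$ be the least power of two that is at least $\min(1,1/\nu_i)$. The facet lies in $Z=Z(0,w)$. Since $\nu_iw_i\le2$, the set $\Delta(Z)$ lies in the open outer half-space. □

**Proof of Theorem 4.1(a).** Here $m=d$ and $\gamma=d(d-1)/2$. Consider a dyadic corner box $Z$, and number its coordinates so that $w_1\ge\dots\ge w_d$. Write $w_1=2^{-t_0}$ and $w_i/w_{i+1}=2^{t_i}$. Then

$$\operatorname{vol}(Z)=2^{-u},\qquad u=\sum_{i=0}^{d-1}(d-i)t_i .$$

Let $t=\min_{1\le i<d}t_i$, so that $t\le u/\gamma$. Choose $i\ge1$ with $t_i=t$, and rotate about the corner in coordinates $i$ and $i+1$. An angle of at most $\theta_Z=2^{-t-1}$ moves each point of $Z$ by at most $\sqrt2\,w_i\theta_Z\le w_{i+1}$. Thus $\{Z\}$ is $\theta_Z$-loose.

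For given $u$ and $t$, the integers $t_0,t_1-t,\dots,t_{d-1}-t$ all lie in $[0,u-\gamma t]$. Therefore

$$
\sum_{Z:\ \operatorname{vol}(Z)=2^{-u}}\frac1{\theta_Z}
\le K\sum_{0\le t\le u/\gamma}2^t(1+u-\gamma t)^d\le K2^{u/\gamma}. \tag{4}
$$

Suppose that the algorithm succeeds. By Lemmas 4.2 and 4.4, some ordered $d$-tuple of examples lies in a dyadic corner box $Z$, the value of $\Phi$ on this tuple fits $U$, and the other $n-d$ examples avoid $\Delta(Z)$. For a fixed tuple and box, the last event is independent of the first two, and its probability is at most $Ke^{-\kappa n\operatorname{vol}(Z)}$.

A union bound, Lemma 4.3 and (4) now give

$$
\begin{aligned}
\frac12&\le K\epsilon\sum_{u\ge0}2^{u/\gamma}(n2^{-u})^d e^{-\kappa n2^{-u}}\\
&=K\epsilon n^{1/\gamma}\sum_{u\ge0}(n2^{-u})^{d-1/\gamma}e^{-\kappa n2^{-u}}
\ \le\ K\epsilon n^{1/\gamma}.
\end{aligned}
$$

The last sum is bounded independently of $n$ because $d-1/\gamma\ge1$. □

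For several places on the hull, we need one rotation that works at all of them. This is where admissibility enters.

**Lemma 4.5.** Any $k$ corner boxes, each of volume at least $1/n$, form a $\theta$-loose family with $\theta=n^{-1/\gamma}/(2\sqrt d)$.

**Proof.** Write the boxes as $Y_l=Z(s_l,w_l)$. In this proof, $s$, $w$ and $c$ are unrelated to those of Section 3. Put $\rho=n^{-1/\gamma}/2$, and define integers $c_{il}\ge0$ by

$$\rho^{c_{il}+1}<w_{il}\le\rho^{c_{il}} .$$

Since $\rho^\gamma<1/n\le\prod_iw_{il}$, every column sum of $(c_{il})$ is less than $\gamma$. By Lemma 2.1 the matrix is not admissible. So some vector $r$ occurs at a set $S$ of row indices with $|S|\ge2$ and $|S|>|\operatorname{supp}r|$.

Project the corners $s_l$, $l\in\operatorname{supp}r$, to $\mathbb R^S$. There are at most $|S|-1$ of them, so they lie in an affine subspace $A\subset\mathbb R^S$ of dimension $|S|-2$. If $r=0$, take any such subspace through the origin. We rotate about $A\times\mathbb R^{S^c}$, which meets $Q$.

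Every point of $Y_l$ is within distance $\sqrt d\,\rho^{r_l}$ of this subspace. If $r_l>0$, this follows from the choice of $A$. If $r_l=0$, it follows because $Q$ has diameter $\sqrt d$.

An angle of at most $\theta=\rho/\sqrt d$ therefore moves the point by at most $\rho^{r_l+1}$. Only coordinates $i\in S$ change, and for these $\rho^{r_l+1}<w_{il}$. So the image lies in $Y_l^+$. □

**Lemma 4.6.** Let $n\le\epsilon^{-\gamma}$ and $\lambda=\log(1/\epsilon)$. With probability at least $3/4$, every connected set of at most $m$ hull vertices lies in a dyadic corner box $Z$ with

$$1/n\le\operatorname{vol}(Z)\le\lambda^K/n. \tag{5}$$

**Proof.** Put $L=\lambda^d$, and consider two events.

1. No dyadic corner box of volume at most $1/(nL)$ contains an example.
2. For every dyadic corner box $Z$ of volume at least $L/n$, the set $\Delta(Z)$ contains an example.

By inclusion, each event needs checking at only one dyadic volume, and there are at most $K\lambda^{d-1}$ boxes of that volume. Hence both events hold except with probability

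$$K\lambda^{d-1}(1/L+e^{-\kappa L})<1/4.$$

Assume that they do.

For a hull vertex $z$, let $\bar z_i$ be the distance of its $i$-th coordinate from $\{0,1\}$. The first event gives $\prod_i\bar z_i\ge1/(2^dnL)$.

By the second event and Lemma 4.4, each facet through $z$ lies in a corner box with $\prod_iw_i\le L/n$. This box has $w_i\ge\bar z_i$ for all $i$. It follows that

$$\prod_i\bar z_i\le L/n,\qquad w_i\le2^dL^2\bar z_i .$$

Thus a step from $z$ along a hull edge changes coordinate $i$ by at most $2^dL^2\bar z_i$. In each coordinate, such a step multiplies the distance to any fixed corner of $Q$ by at most $1+2^dL^2$.

A connected set of at most $m$ vertices that contains $z$ therefore lies in the box at the corner nearest to $z$ with sides $\min\{1,(1+2^dL^2)^m\bar z_i\}$. Round these sides up to powers of two. If the volume is below $1/n$, keep doubling sides that are shorter than $1$ until it is not. The resulting box satisfies (5). □

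**Proof of Theorem 4.1(b).** We may assume that $n\le\epsilon^{-\gamma}$. Suppose that the algorithm succeeds and the conclusion of Lemma 4.6 holds. Then its list contains $p\le m$ distinct examples, these are covered by $k$ dyadic corner boxes satisfying (5), and the value of $\Phi$ on the list fits $U$.

There are at most $\lambda^K$ ways to choose the boxes, the number $p$, the pattern of repetitions, and the assignment of the $p$ points to boxes. For each of these there are at most $n^p$ choices of examples.

Once the pattern is fixed, $\Phi$ is a Borel function of $p$ points. By Lemmas 4.3 and 4.5, each resulting event has probability at most $K\epsilon n^{1/\gamma}(\lambda^K/n)^p$. Consequently,

$$\frac12\le\frac14+\lambda^K\epsilon n^{1/\gamma},$$

which proves the claim. □

## 5 Analysis of the Algorithms

**Theorem 5.1.** There is a constant $K=K(d,k)$ with the following property. For $0<\epsilon,\delta\le1/2$, the numbers $N,B,\eta$ can be chosen so that, whenever

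$$n\ge K\delta^{-K}\epsilon^{-\gamma(d,k)}+K\epsilon^{-1}\log(1/\epsilon),$$

every box $C\subset\mathbb R^d$ satisfies

$$\Pr\{\text{the output of }A_k\text{ is }\epsilon\text{-close to }C\}>1-\delta .$$

If $\gamma\ge2$, the second term is absorbed by the first. In particular, for $k=1$, $d\ge3$ and fixed $\delta$, the bound matches Theorem 4.1(a) up to a constant.

Fix a description $g(x)=b+UDx$ of $C$. Step (1) shows that $g$ probably explains some list of facets. Step (2) shows that such a list yields a small bounding box.

### 5.1 Upper bound: step (1)

**Lemma 5.2.** There are numbers $1\le N,B\le K\delta^{-K}$, depending only on $d,k,\delta$, with the following property. Let $Z$ be a corner box with $n\operatorname{vol}(Z)=N$. With probability at least $1-\delta/(3k)$, the hull of $n$ uniform points in $Q$ has a facet whose vertices, in any order, form a good list for $Z$.

**Proof.** Work in the local coordinates of $Z$. Then $Z=[0,1]^d$, and all examples lie in the nonnegative orthant. For small $\alpha,\tau>0$, put $N=\alpha^{1/2-d}$, and consider three events.

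1. No example lies in $[0,2(d+1)\alpha]^d$.
2. For each $i$, the check zone $\{\xi_i\le1/2,\ \xi_j\le\alpha\text{ for }j\ne i\}$ contains an example.
3. For each $1\le p<d$, if any $p+1$ distinct examples in $Z$ are projected onto any $p$ coordinates, each is at distance at least $\tau$ from the affine hull of the others.

The first event fails with probability at most $KN\alpha^d=K\sqrt\alpha$. The second fails with probability at most $d\exp(-N\alpha^{d-1}/2)\le K\sqrt\alpha$. The third fails with probability at most $KN^d\tau$, because a slab of width $2\tau$ meets a unit cube in volume at most $K\tau$.

Choose $\alpha=\delta^2/K$ and then $\tau=\delta/(KN^d)$, so that the total is at most $\delta/(3k)$. Put $B=2\tau^{-d}$, and assume that all three events hold.

Let $P$ be the hull and let $P^+=P+\mathbb R_{\ge0}^d$. Let $t$ be the least number with $t\mathbf 1\in P^+$, where $\mathbf 1=(1,\dots,1)$. By Carathéodory's theorem, $t\mathbf1$ dominates a convex combination of $d+1$ examples. An example of largest weight has all its coordinates at most $(d+1)t$. So the first event gives $t>2\alpha$.

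Take a facet of $P^+$ through $t\mathbf1$. Its inequality can be written as $\nu\cdot\xi\ge t$, where $\nu\ge0$ and $\sum_i\nu_i=1$. The example in the $i$-th check zone gives $t\le\nu_i/2+\alpha$. Hence $\nu_i>t$ for every $i$.

Since $\nu$ is strictly positive, this facet is also a facet of $P$, and (G3) holds. Its points satisfy $\xi_i\le t/\nu_i<1$, which gives (G1) almost surely.

Finally, the absolute value of a minor in (G2) is a product of $p$ distances, measured after projection to the chosen $p$ coordinates. The $j$-th is the distance of $y_j$ from the affine hull of $y_0,\dots,y_{j-1}$. Projecting further, onto $j$ of these coordinates, cannot increase this distance. By the third event it is at least $\tau$. So the minor has absolute value at least $\tau^p>1/B$. □

### 5.2 Upper bound: step (2)

We write $O^*(x)$ for a number, vector or matrix whose entries have absolute value at most $KB^Kx$. These bounds never depend on the side lengths of $C$. We assume that $\eta\le1/(KB^K)$ for a sufficiently large $K$.

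**Lemma 5.3.** Let $y_0,\dots,y_{d-1}$ be good for $Z(s,w)$. Let $I$ be a nonempty proper set of coordinates such that $w_j\le\eta w_i$ whenever $i\in I$ and $j\notin I$. Then the span of $y_1-y_0,\dots,y_{|I|}-y_0$ has a basis $\{e_i+f_i:i\in I\}$, where each $f_i$ vanishes on $I$ and is $O^*(\eta)$.

**Proof.** Write these $|I|$ vectors as columns in local coordinates. Let $E_1$ and $E_2$ be the submatrices with rows in $I$ and outside $I$, respectively. By (G1), (G2) and Cramer's rule, $E_2E_1^{-1}=O^*(1)$.

In the coordinates of $Q$, the span is the graph over $\mathbb R^I$ of the matrix with entries $\pm(w_j/w_i)(E_2E_1^{-1})_{ji}$. These entries are $O^*(\eta)$. □

**Lemma 5.4.** Suppose that $g$ explains $F$, and let $T=U^{\mathsf T}\Phi_k(F)$. Then

$$T_{ji}\,a_j/a_i=O^*(\eta)\qquad\text{for all }j\ne i. \tag{6}$$

**Proof for $k=1$.** Apply Lemma 5.3 with $I=\{1,\dots,i\}$ for each $i<d$, keeping the vector $e_i+f_i$ each time. Together with $e_d$, these are the columns of a unit lower triangular matrix $\Lambda=\mathrm{Id}+O^*(\eta)$. For each $p<d$, its first $p$ columns span the same space as the first $p$ edge vectors of the list $g^{-1}(F)$.

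By the definition of Gram–Schmidt orthonormalization,

$$D\Lambda D^{-1}=TR$$

for an upper triangular matrix $R$. Since the $a_i$ are nonincreasing, the left side is $\mathrm{Id}+O^*(\eta)$. Hence $R$ and $R^{-1}$ are $O^*(1)$, and $T=R^{-1}+O^*(\eta)$. For $j>i$ this gives $T_{ji}=O^*(\eta)$, and (6) follows because $a_j\le a_i$.

For $j<i$, use the identity

$$D^{-1}T^{\mathsf T}D=(D^{-1}RD)\Lambda^{-1}.$$

The first factor on the right is upper triangular and $O^*(1)$. The second is $\mathrm{Id}+O^*(\eta)$. So the $(i,j)$ entry on the left, which is $T_{ji}a_j/a_i$, is $O^*(\eta)$.

**Proof for $k\ge2$.** Let $g'(x)=b'+U'D'x$ be the description found by $\Phi_k$, with side lengths $a'_i$. Both $g$ and $g'$ explain $F$, and $T=U^{\mathsf T}U'$. The linear part of $g^{-1}g'$ is $M=D^{-1}TD'$. Exchanging the two descriptions replaces $M$ by $M^{-1}$, so every estimate below holds for both matrices.

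*First we show that $M=O^*(1)$.* Write $w_i$ for $w_{i1}$, and let $W=\operatorname{diag}(w_i)$. Our ordering of the rows and columns gives $w_1\ge\dots\ge w_d=w_{i^*}$ and $w_d\le\eta$.

Let $y_0,\dots,y_{d-1}$ be the first list of $g^{-1}(F)$, and let $z$ be the first point of its $l^*$-th list. Put

$$G=W^{-1}\big[\,y_1-y_0,\ \dots,\ y_{d-1}-y_0,\ w_d(z-y_0)\,\big].$$

All entries of $G$ have absolute value at most $1$. Since $s_1=0$, every entry of the last column is at least $-w_d\ge-\eta$. Since $s_{i^*l^*}=1$ and $\sigma_{l^*}\le1/2$, its entry in row $i^*$ is at least $1/2-\eta$.

By (G2) and (G3), the cofactors of the last column have a common sign and absolute values greater than $1/B$. Therefore

$$|\det G|\ge\frac1{2B}-K\eta\ge\frac1{4B},$$

and so $G^{-1}=O^*(1)$.

Define $G'$ in the same way from $g'$. Then $WG=MWG'$, so $W^{-1}MW=GG'^{-1}=O^*(1)$. It follows that $M_{ji}=O^*(w_j/w_i)=O^*(1)$ for $j\ge i$.

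We also have $TD'W=DW(GG'^{-1})$. The diagonal entries of both $DW$ and $D'W$ are nonincreasing. Comparing singular values gives $a_i'=O^*(a_i)$, and symmetrically $a_i=O^*(a_i')$.

Since $T$ is orthogonal, $M_{ji}=T_{ji}a_i'/a_j$ and $(M^{-1})_{ij}=T_{ji}a_j/a_i'$. Hence

$$M_{ji}=(a_i'/a_j)^2(M^{-1})_{ij}=O^*\big(|(M^{-1})_{ij}|\big)\qquad\text{for }j<i. \tag{7}$$

This bounds the remaining entries, so $M$ and $M^{-1}$ are $O^*(1)$.

*Next we treat indices in different classes.* Let $j>i$ be such indices. By lexicographic order, $c_{jl}>c_{il}$ for some $l$. Apply Lemma 5.3 to the $l$-th list, under both descriptions, with $I=\{u:c_{ul}\le c_{il}\}$.

The span for $g'$ contains a vector $e_i+O^*(\eta)$. Its image under $M$ is $O^*(1)$ and lies in the span for $g$. Since $j\notin I$, the $j$-th coordinate of this image is $O^*(\eta)$. Thus $M_{ji}=O^*(\eta)$.

By symmetry and (7), all entries of $M$ and $M^{-1}$ that join different classes are $O^*(\eta)$.

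*Finally we treat a class $S=\{i_1<\dots<i_q\}$ with $q\ge2$.* Let $l_1,\dots,l_q$ be the columns chosen for it in Section 3. For $u<q$, consider the vector from a point of list $l_1$ to a point of list $l_{u+1}$.

The two corresponding corner boxes have width at most $\eta$ in every coordinate of $S$. So, under either description, this vector has entries bounded by $1$, and its restriction to $S$ is $e_{i_u}+O^*(\eta)$. The matrix $M$ sends one representation to the other. Together with the estimate for different classes, this gives $M_{ji_u}=O^*(\eta)$ for $j\in S\setminus\{i_u\}$.

This covers all entries below the diagonal within $S$. Symmetry and (7) cover those above it.

We have shown that every off-diagonal entry $(M^{-1})_{ij}=T_{ji}a_j/a_i'$ is $O^*(\eta)$. Since $a_i'=O^*(a_i)$, (6) follows. □

**Proof of Theorem 5.1.** Take $N$ and $B$ from Lemma 5.2, and set $\eta=\epsilon/(KB^K)$ with $K$ sufficiently large. The assumed bound on $n$ implies (2). By Lemma 5.2, with probability at least $1-\delta/3$ there is a list $F$ of $k$ facets that $g$ explains.

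By Lemma 5.4, the width of $C$ along the $i$-th column of $\Phi_k(F)$ is

$$\sum_j a_j|T_{ji}|\le(1+O^*(\eta))\,a_i .$$

The output $H$ is no larger than this candidate. Therefore

$$\operatorname{vol}(H)\le(1+O^*(\eta))^d\operatorname{vol}(C)\le(1+\epsilon/2)\operatorname{vol}(C).$$

We now use the $\epsilon$-net theorem [Blu89]. For a well-behaved class of VC dimension $v$, a sample of size $O\big(\beta^{-1}(v\log(1/\beta)+\log(1/\delta))\big)$ meets every member of probability at least $\beta$, except with probability $\delta/3$.

Complements of boxes form such a class with $v\le K$, since a box is an intersection of $2d$ half-spaces. Take $\beta=\epsilon/4$. Since $H$ contains all the examples, $\operatorname{vol}(C\setminus H)<(\epsilon/4)\operatorname{vol}(C)$ with probability at least $1-\delta/3$.

When both events hold,

$$\operatorname{vol}(H\oplus C)=\operatorname{vol}(H)-\operatorname{vol}(C)+2\operatorname{vol}(C\setminus H)<\epsilon\operatorname{vol}(C).\qquad\square$$

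## 6 Conclusion

In the plane, taking the orientation from one hull edge costs nothing in the exponent of $1/\epsilon$. In each fixed dimension $d\ge3$, taking it from one facet raises the exponent to $d(d-1)/2$, whatever rule is used. With $k$ facets the exponent is exactly $\gamma(d,k)$. In particular, $d-1$ facets are needed to recover the exponent $1$ of the minimum-volume enclosing box.

We have not determined the optimal logarithmic factor for $k\ge2$, the optimal dependence on $\delta$, or the dependence of the constants on $d$.
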